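# Reading the conditional mean from later volatility: minimax forecasting under residual-driven heteroscedasticity

Claude

*Autonomous unpublished manuscript*

**Keywords:** ARCH residuals; Dimension reduction; Heavy tails; Minimax rate; Recursive forecasting; Time series

## Abstract

Suppose that the conditional mean of a time series is an unknown function, of Hölder smoothness $s>1$, of $d$ linear combinations of past observations, and that its conditional variance is an unknown function of the last $q$ squared residuals. Residuals involve the mean, so later volatility is informative about it. We ask whether this can change the rate at which the mean is forecast.

We assume i.i.d. innovations with a regular density and residual tails of index $\kappa>2$. The variance function is smooth, contractive and increasing in every lag, and has at most $d$ indices. For bounded means, we find the minimax excess risk of recursive forecasts up to constants. When $\kappa$ is below an explicit threshold, it is $n^{-\kappa/(\kappa+d+1)}$ for $q=1$, $(n\ln n)^{-\kappa/(\kappa+d+2)}$ for $q=2$, and $n^{-\kappa/(\kappa+d+2)}$ for $q\ge3$. If a Gaussian ARCH(1) variance is driven by observations rather than residuals, no forecast improves on the last rate. For means that grow with slope less than one, the risk acquires the extra term $n^{2/\kappa-1}$, with logarithmic gaps in two exceptional cases.

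## 1. Introduction

A model for the conditional variance usually helps a forecast of the conditional mean by supplying weights, so that volatile periods count for less. In the ARCH model of Engle (1982) it has a second use. The variance depends on past residuals, and hence on the mean itself. Engle's information matrix for the regression coefficients contains a term from this source. In a regular parametric model, that term affects only the asymptotic variance.

Much of the nonparametric literature lets the variance depend on past observations, which removes this second use; see Masry and Tjøstheim (1995). In that setting, Kurisu et al. (2025) obtained nearly minimax estimators of the mean on a compact set. Deng et al. (2026) obtained nearly minimax estimators of a bounded GARCH-type variance function when the mean is zero. For independent data, Kohler et al. (2009) showed that the rate of Stone (1982) survives an unbounded design under a moment condition and can fail without it.

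Park and Samadi (2020) and Samadi and De Alwis (2023) studied dimension reduction when the variance is driven by squared residuals. Both estimate the mean first and the variance afterwards. Da Silva, Sriram and Ke (2023), whose aim is to forecast the mean, added a return step in which the fitted variance reweights the least squares criterion for the mean. That step uses the variance only as a weight. Moreover, their theory assumes compactly supported indices, whereas Gaussian ARCH residuals have power tails.

In this article we ask whether, in their model, the variance can change the *rate* at which the mean is forecast. To our knowledge this has not been studied. The following informal calculation shows why it can.

Let $q=1$ and suppose that the last observation has a large size $R$. Then $x_t$ measures its conditional mean with noise of order $R$, which gives information of order $R^{-2}$. With probability of order $R^{-1}$, however, $x_t$ falls within a bounded distance of its mean, and the next variance collapses. As a function of $x_t$, that variance is symmetric about the mean. One can therefore locate the mean from the size of the next residual, with information of order $R^{-1}$. For general $q$, a collapse needs $q$ small residuals in succession, and the information has the order of $E(1+R^2\chi^2_q)^{-1}$.

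Under assumptions (A1)–(A3) of Appendix A, we turn this calculation into matching upper and lower bounds. For bounded means and sufficiently heavy tails, the gain is a power of $n$ for one lag, a power of $\ln n$ for two lags, and absent for three or more.

Section 2 defines the model and the risk. Section 3 constructs the forecast and states the three theorems. Section 4 concludes. The proofs are in Appendix B.

## 2. Notations and assumptions

Let $\boldsymbol X_{t-1}=(x_{t-1},\dots,x_{t-p})^\top$. We use the model of da Silva et al. (2023, Section 4):

$$x_t=m(\boldsymbol X_{t-1})+\varepsilon_t,\qquad \varepsilon_t=\sigma_te_t,\qquad \sigma_t^2=v(\varepsilon_{t-1}^2,\dots,\varepsilon_{t-q}^2),\tag{2.1}$$

where $m(x)=f(\boldsymbol\Phi^\top x)$ and $v(z)=g(\boldsymbol\Gamma^\top z)$. The matrices $\boldsymbol\Phi\in\mathbb R^{p\times d}$ and $\boldsymbol\Gamma\in\mathbb R^{q\times\tilde d}$ have orthonormal columns. The residual process is stationary. The first equation holds for $t\ge1$, and the series is initialized by $x_t=\varepsilon_t$ for $t\le0$. We write $|\cdot|$ for the maximum norm, $\mathcal F_t=\sigma(e_u:u\le t)$, and $E_t=E(\cdot\mid\mathcal F_{t-1})$.

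Fix $s>1$ and $L\ge1$, and put $k=\lceil s\rceil-1$. Let $\mathcal H^s$ consist of the functions whose partial derivatives of orders $1,\dots,k$ are bounded by $L$, those of order $k$ being $(s-k)$-Hölder with constant $L$. For $0\le\beta<1$, let

$$\mathcal M_\beta=\{m=f(\boldsymbol\Phi^\top\cdot):\ f\in\mathcal H^s,\ \ |m(x)|\le1+\beta|x|\ \text{ for all }x\}.$$

A recursive forecast $\hat x_t$ is a function of $\{x_u:u<t\}$. Its expected mean squared prediction error, minus that of the ideal forecast, is

$$\mathcal E_n(\hat x,m)=\frac1n\sum_{t=1}^nE\{\hat x_t-m(\boldsymbol X_{t-1})\}^2 .$$

Let $\mathcal E_n^*(\beta)=\inf_{\hat x}\sup_{m\in\mathcal M_\beta}\mathcal E_n(\hat x,m)$. Here the law of the residuals is fixed, and forecasts in the infimum may use it.

Throughout, $R$ ranges over $\{2,4,8,\dots\}$. Put $\iota=\min(q,2)$, $\alpha=2s/(2s+d)$ and

$$I(R)=\begin{cases}R^{-1},&q=1,\\ R^{-2}\ln R,&q=2,\\ R^{-2},&q\ge3,\end{cases}\qquad J_R=nR^{-\kappa-d}I(R),\qquad \rho_n=\sum_RR^{-\kappa}\min(1,J_R^{-\alpha}).$$

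Let $R_*$ be the largest $R$ with $J_R\ge1$, and let $\kappa_*=2s(d+\iota)/d$. For $R\le R_*$ the summand is $n^{-\alpha}R^{d(\kappa_*-\kappa)/(2s+d)}$, multiplied by $(\ln R)^{-\alpha}$ if $q=2$. The remaining summands total a constant multiple of $R_*^{-\kappa}$, which is the order of the summand at $R_*$. Hence $\rho_n$ has the following orders.

| | $\kappa<\kappa_*$ | $\kappa=\kappa_*$ | $\kappa>\kappa_*$ |
|---|---|---|---|
| $q=1$ | $n^{-\kappa/(\kappa+d+1)}$ | $n^{-\alpha}\ln n$ | $n^{-\alpha}$ |
| $q=2$ | $(n\ln n)^{-\kappa/(\kappa+d+2)}$ | $n^{-\alpha}(\ln n)^{1-\alpha}$ | $n^{-\alpha}$ |
| $q\ge3$ | $n^{-\kappa/(\kappa+d+2)}$ | $n^{-\alpha}\ln n$ | $n^{-\alpha}$ |

The positive constants $c,C$ may change from line to line. They do not depend on $n$, $t$, $m$, $R$ or the resolution $a$ introduced below.

## 3. Forecasting methodology

The *level* of date $t$ is the smallest $R$ such that $|x_{t-j}|\le R$ for $1\le j\le p+q$. At level $R$ we use the dyadic *resolutions* $a$ between $1/n$ and $a_{\max}$, where $a_{\max}=1$ if $\beta=0$ and $a_{\max}=R$ otherwise. The constants $A,K_0,C_0,K$ are chosen large, in that order, and then $\eta$ is chosen small. They depend only on $p,q,s,L$.

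### 3.1. Pairwise scores

A *candidate* is a pair $\theta=(m_\theta,v_\theta)$ with $m_\theta\in\mathcal M_\beta$ and $v_\theta$ satisfying (A2). It is *$(a,R)$-close* to $(m,v)$ if $|m_\theta-m|\le a$ on $[-C_0R,C_0R]^p$ and, when $a\le1$, also $|v_\theta-v|\le a$ on $[0,C_0R]^q$.

**Lemma 3.1.** *There is a finite set $\Theta_{a,R}$ of candidates that contains one $(a,R)$-close to any given candidate, with*

$$\ln\#\Theta_{a,R}\le CR^da^{-d/s}\quad(a\le1),\qquad \ln\#\Theta_{a,R}\le C(R/a)^d\quad(1<a\le R).$$

For two candidates $\theta,\theta'$, write

$$r_u=x_u-m_\theta(\boldsymbol X_{u-1}),\qquad r'_u=x_u-m_{\theta'}(\boldsymbol X_{u-1}),\qquad \Delta_u=r_u-r'_u.$$

Let $V=v_\theta(r_{t+q-1}^2,\dots,r_t^2)$ be the variance that $\theta$ predicts for date $t+q$, and define $V'$ in the same way from $\theta'$. Put

$$G=V'-V,\qquad Z=G\left\{\tfrac12(V+V')-r_{t+q}r'_{t+q}\right\}.$$

At a date $t$ of level $R$, we define a score $T_t=T_t(\theta,\theta')$ in favor of $\theta$. It is zero if $|\Delta_t|\le Ka$. Otherwise it is given by the first of the following rules that applies.

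**(i)** If $q=1$ and $|\Delta_t|>K_0\bar a$, where $\bar a=\max(a,1)$, then $T_t=S(r_t,r_{t+1})-S(r'_t,r'_{t+1})$ with

$$S(y,z)=\mathbf 1\{|y|\le2\bar a\}\left(\mathbf 1\{|z|\le A\bar a\}-\tfrac12\right).$$

**(ii)** If $q=1$, then

$$T_t=\mathbf 1\{|r_t+r'_t|\le2K_0\}\,\frac{r_{t+1}'^2-r_{t+1}^2+Z}{1+\Delta_{t+1}^2}.$$

**(iii)** Let $\tau_u=1+\max(|x_{u-1}|,|x_{u-2}|)$ and $b=4\sqrt R$. If $q=2$, $\beta=0$ and $\tau_t>b$, then $T_t=wZ$ with

$$w=\frac{\tau_t\tau_{t+1}}{R^2\tau_{t+2}^4}\,\mathbf 1\{|x_t|\le b,\ |x_{t+1}|\le b\}.$$

**(iv)** In all other cases $T_t=B^{-2}(r_t'^2-r_t^2)$, where $B=\sqrt R$ if $q=2$ and $\beta=0$, and $B=R$ otherwise.

Each score is antisymmetric in $(\theta,\theta')$ and is known by date $t+q$. Rule (iv) is weighted least squares. The other three use later volatility.

Put $\mathcal I(a,R)=a^2I(R)$ for $a\le1$ and $\mathcal I(a,R)=(a/R)^\iota$ for $a>1$. When $q=2$ and $\beta>0$, put instead $\mathcal I(a,R)=(a/R)^2$ for all $a$.

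**Lemma 3.2.** *Assume (A1) and (A2). If $t$ has level $R$ and $\theta$ is $(a,R)$-close to the true $(m,v)$, then for every candidate $\theta'$,*

$$E_tT_t\ \ge\ c\,E_tT_t^2+c\,\mathcal I(a,R)\,\mathbf 1\{|\Delta_t|>Ka\}.\tag{3.1}$$

### 3.2. A recursive forecasting procedure

For each $R$, each $a$ and each residue modulo $q+1$, keep a probability vector $\pi$ on $\Theta_{a,R}$, initially uniform. Date $t$ uses only the vectors belonging to its level and residue.

**Step 1: One interval for each resolution.** Compute a $\pi$-median of $m_\theta(\boldsymbol X_{t-1})$. Form the closed interval of radius $(K+1)a$ around it.

**Step 2: The forecast.** Intersect these intervals in decreasing order of $a$. Let $\hat x_t$ be the midpoint of the last nonempty intersection.

**Step 3: Updating.** After observing $x_{t+q}$, replace $\pi(\theta)$ by

$$\pi(\theta)\Big\{1+\sum_{\theta'}\pi(\theta')\,[\eta T_t(\theta,\theta')]\Big\},\tag{3.2}$$

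where $[\cdot]$ denotes truncation to $[-\frac12,\frac12]$. By antisymmetry, the result is again a probability vector.

The procedure requires no knowledge of $\boldsymbol\Phi$, $\boldsymbol\Gamma$, $f$, $g$, $\kappa$ or the innovation density.

**Theorem 3.1** (Bounded means). *Under (A1)–(A3), $\mathcal E_n^*(0)\asymp\rho_n$ as $n\to\infty$. The procedure attains this order.*

**Theorem 3.2** (Means of linear growth). *Assume (A1)–(A3) and $0<\beta<1$. If $q\ne2$ and $\kappa(d+\iota-2)\ne2(d+\iota)$, then*

$$\mathcal E_n^*(\beta)\asymp\rho_n+n^{2/\kappa-1},$$

*and the procedure attains this order. In the two excluded cases the lower bound still holds, and the upper bound holds up to a power of $\ln n$.*

**Theorem 3.3** (Observation-driven benchmark). *Let $e_t$ be standard normal, $\omega>0$ and $0<\gamma<1$, and let $\kappa>2$ solve $E(\gamma e_t^2)^{\kappa/2}=1$. If the variance equation in (2.1) is replaced by $\sigma_t^2=\omega+\gamma x_{t-1}^2$, then $\mathcal E_n^*(\beta)\ge c\,n^{-\kappa/(\kappa+d+2)}$ for all $\beta\in[0,1)$ and all large $n$.*

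**Remark 3.1.** Compare the Gaussian models with $\sigma_t^2=\omega+\gamma\varepsilon_{t-1}^2$ and $\sigma_t^2=\omega+\gamma x_{t-1}^2$. They coincide when $m=0$, and in the second the ideal weights $\sigma_t^{-2}$ are available exactly. Nevertheless, the first has a polynomially smaller minimax risk over $\mathcal M_0$ whenever $\kappa<2s(d+2)/d$. The same holds over $\mathcal M_\beta$ if also $\kappa>2(d+2)/d$.

**Remark 3.2.** For the BRL/USD series, da Silva et al. (2023) selected $d=2$ and $q=1$ and fitted $\gamma=0.5056$, which gives $\kappa\approx4.7$. Borrowing only these numbers and taking $s=2$, the minimax exponent is about $0.61$ for bounded means and $0.57$ for means of linear growth. In the observation-driven model it is at most about $0.54$. Stone's exponent is $2/3$.

**Remark 3.3.** The general devices used here are known: pairwise tests on a net (Birgé, 1983), linear multiplicative updates (Cesa-Bianchi et al., 2007), intersection of intervals (Goldenshluger and Nemirovski, 1997), and the hypercube of Assouad (1983). The ingredients specific to this problem are scores (i)–(iii) and the matching information bound (B.4).

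## 4. Concluding remarks

Under (A1)–(A3), a residual-driven variance can improve the minimax rate for forecasting the mean when $q\le2$. For $q\ge3$, the weighted least squares score (iv) already attains the rates in Theorems 3.1 and 3.2.

The procedure uses very large candidate sets, so it establishes what is attainable and is not a practical algorithm. We report no simulations. Theorem 3.3 separates two models, and does not give the risk of a particular kernel smoother under (2.1). Two questions remain open: whether a computable forecast attains $\rho_n$, and what the exact logarithms are in the excluded cases of Theorem 3.2.

## Appendix A. Assumptions and preliminary facts

**(A1)** The $e_t$ are i.i.d. with $Ee_t=0$, $Ee_t^2=1$ and $Ee_t^4\le L$. Their density $\varphi$ is twice continuously differentiable, with $L^{-1}e^{-Lu^2}\le\varphi(u)\le L$ and $|(\ln\varphi)''|\le L$.

**(A2)** $v=g(\boldsymbol\Gamma^\top\cdot)$ with $g\in\mathcal H^s$, $\tilde d\le d$ and $1/L\le v(0)\le L$. On $[0,\infty)^q$ we have $1/L\le\partial_jv\le c_j$, where $c_1+\dots+c_q<1$.

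**(A3)** $\{\varepsilon_t\}$ is strictly stationary and adapted to $\{\mathcal F_t\}$, and $P(|\varepsilon_0|>u)\asymp u^{-\kappa}$ for $u\ge1$, where $\kappa>2$.

**Remark A.1.** (A1) covers normal innovations and standardized Student innovations with more than four degrees of freedom. A linear Gaussian ARCH($q$) model with a positive intercept and positive coefficients summing to less than one satisfies (A2) for large $L$. It satisfies (A3) by Basrak et al. (2002).

We use two published results.

* *Kolmogorov and Tikhomirov (1959).* A bounded subset of the $s$-Hölder space on $[0,1]^k$ has supremum-norm $\epsilon$-entropy $O(\epsilon^{-k/s})$. This includes Lipschitz functions, for which $s=1$.
* *Kesten (1973), Goldie (1991).* Let $(A_t,B_t)$ be i.i.d. and positive. Suppose that $A_t$ has a density, $EA_t^\kappa=1$, $EA_t^\kappa\ln^+A_t<\infty$ and $EB_t^\kappa<\infty$. Then the stationary solution of $Y_t=A_tY_{t-1}+B_t$ satisfies $P(Y_0>u)\sim cu^{-\kappa}$ with $c>0$.

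We also need four elementary facts.

**(F1)** $\sigma_t\asymp1+\max_{1\le j\le q}|\varepsilon_{t-j}|$, and $\sigma_t$ is a Lipschitz function of $(\varepsilon_{t-1},\dots,\varepsilon_{t-q})$. Both follow from (A2). In particular, $\sigma_t\le CR$ at level $R$.

**(F2)** $P(|x_t|>u)\le Cu^{-\kappa}$ uniformly over $t$ and $m\in\mathcal M_\beta$. Indeed, iterating the growth condition gives $|x_t|\le\sum_{j\ge0}\beta^{j/p}(1+|\varepsilon_{t-j}|)$. Apply a union bound, giving the $j$th term a share of $u$ proportional to $\beta^{j/(2p)}$.

**(F3)** For some constant $K_1$, $P(2R\le\sigma_0\le K_1R)\ge cR^{-\kappa}$. This holds because $P(\sigma_0>u)\asymp u^{-\kappa}$ by (F1) and (A3).

**(F4)** Run the residual recursion from two starting values with the same innovations. If the squared starting values are ordered coordinatewise, they remain so. Also, $D_u=E|\varepsilon_u'^2-\varepsilon_u^2|=E|\sigma_u'^2-\sigma_u^2|$ satisfies $D_u\le\sum_jc_jD_{u-j}$, and therefore decays geometrically.

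## Appendix B. Proofs of the results in Section 3

### B.1. Proof of Lemma 3.1

The function $f$ is needed only on a cube of side $CR$. It is Lipschitz and $|f(0)|\le1$. After rescaling, its $a$-entropy is at most $C(R/a)^d$.

For $a\le1$, first fix $f$ to accuracy one, at cost $CR^d$. On each of the $CR^d$ unit cubes, $f$ minus a known constant then lies in a bounded Hölder set. Covering these sets costs $Ca^{-d/s}$ each. The same argument gives $CR^{\tilde d}a^{-\tilde d/s}$ for $g$, which is no larger because $\tilde d\le d$.

Approximating $\boldsymbol\Phi$ and $\boldsymbol\Gamma$ to accuracy $ca/R$ costs $C\ln(2R/a)$, which is absorbed. Finally, use a small multiple of $a$ as the radius and choose one candidate from each nonempty cell of the cover. □

### B.2. Proof of Lemma 3.2

We may assume $|\Delta_t|>Ka$. Whenever closeness is used below, the arguments lie in the cubes of its definition, provided $C_0$ is large. Thus $r_u=\varepsilon_u+\zeta_u$, where $\zeta_u$ is $\mathcal F_{u-1}$-measurable and $|\zeta_u|\le a$.

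*Rule (iv).* Here $T_t=B^{-2}(\Delta_t^2-2\Delta_tr_t)$ and $\sigma_t+|\Delta_t|\le CB$. For $K\ge4$ this gives $E_tT_t\ge\Delta_t^2/(2B^2)$ and $E_tT_t^2\le C\Delta_t^2/B^2$. Since $a^2/B^2\ge\mathcal I(a,R)$ whenever this rule applies, (3.1) follows.

*Rule (i).* Let $P_1$ and $P_2$ be the probabilities, given $\mathcal F_{t-1}$, of $\{|r_t|\le2\bar a\}$ and $\{|r'_t|\le2\bar a\}$.

On the first event $\sigma_{t+1}\le C\bar a$. For large $A$, Chebyshev's inequality gives $P(|r_{t+1}|\le A\bar a\mid\mathcal F_t)\ge3/4$.

On the second event $|\varepsilon_t|\ge(K_0-3)\bar a$, so the conditional density of $x_{t+1}$ is at most $C/(K_0\bar a)$. For large $K_0$, this gives $P(|r'_{t+1}|\le A\bar a\mid\mathcal F_t)\le1/4$.

Therefore $E_tT_t\ge(P_1+P_2)/4$ and $E_tT_t^2\le(P_1+P_2)/2$. Finally, $P_1\ge P(|\varepsilon_t|\le\bar a\mid\mathcal F_{t-1})\ge c\bar a/R\ge c\,\mathcal I(a,R)$.

*Moments of $Z$.* Rules (ii) and (iii) apply only when $a\le1$. Suppose that $|r_u|,|r'_u|\le C\tau$ for $t\le u<t+q$, with $\tau\ge1$. Then $V,V'\le C\tau^2$ and $|V-\sigma_{t+q}^2|\le Ca\tau$. Also,

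$$E_{t+q}(r_{t+q}r'_{t+q})=\sigma_{t+q}^2+\zeta_{t+q}(\zeta_{t+q}-\Delta_{t+q}).$$

Since $(V+V')/2=V+G/2$ and $Ee_t^4\le L$,

$$E_{t+q}Z\ge\tfrac12G^2-Ca|G|(\tau+|\Delta_{t+q}|),\qquad E_{t+q}Z^2\le CG^2\tau^2(\tau^2+\Delta_{t+q}^2).\tag{B.1}$$

*Rule (ii).* Here $|\Delta_t|\le K_0$. On $W=\{|r_t+r'_t|\le2K_0\}$ we may take $\tau=1$, and $|G|\le C$. Put $H=(\Delta_{t+1}^2+G^2)/(1+\Delta_{t+1}^2)$, so that $H\ge\min(1,G^2)\ge cG^2$.

We have $r_{t+1}'^2-r_{t+1}^2=\Delta_{t+1}^2-2\Delta_{t+1}r_{t+1}$. Together with (B.1) and Young's inequality, this gives on $W$

$$E_{t+1}T_t\ge H/4-Ca^2,\qquad E_{t+1}T_t^2\le CH.$$

On $W$, the density of $x_t$ given $\mathcal F_{t-1}$ is of order $1/\sigma_t$. In the variable $u=r'_t$, we have $G(u)=v_{\theta'}(u^2)-v_\theta((u+\Delta_t)^2)$. The first term is even, whatever $v_{\theta'}$ is. Hence

$$|G(u)-G(-u)|\ge4|u\Delta_t|/L.$$

Since $W$ contains $\{|u|\le1\}$, we obtain $E_t(H\mathbf 1_W)\ge c\Delta_t^2/\sigma_t$. The error term contributes at most $Ca^2/\sigma_t$. For large $K$, therefore, $E_tT_t\ge E_t(H\mathbf 1_W)/8$. Now (3.1) follows from $\sigma_t\le CR$.

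*Rule (iii).* All means are bounded by one, so $\sigma_u\asymp\tau_u$ and $|\Delta_u|\le2$. Take $\tau=\tau_{t+2}$ in (B.1) and note that $w\tau^4\le C$. Then

$$E_tT_t\ge\tfrac14E_t(wG^2)-Ca^2E_t(w\tau^2),\qquad E_tT_t^2\le CE_t(wG^2).$$

The conditional density of $y=(x_t,x_{t+1})$ is at most $C/(\tau_t\tau_{t+1})$. Thus

$$E_t(w\tau^2)\le CR^{-2}\int_{|y|\le b}(1+|y|)^{-2}dy\le CI(R).$$

For large $K$, it now suffices to prove that $E_t(wG^2)\ge cI(R)\Delta_t^2$.

Change variables to $(u_0,u_1)=(r'_t,r'_{t+1})$. The Jacobian is one, and $\Delta_{t+1}$ is a function $\delta(u_0)$. We have

$$G=v_{\theta'}(u_1^2,u_0^2)-v_\theta\big((u_1+\delta(u_0))^2,(u_0+\Delta_t)^2\big).$$

For $1\le u_1\le u_0\le b-1$, let $G^*$ be the maximum of $|G|$ over the four points $(\pm u_0,\pm u_1)$. Reflecting $u_1$ gives $u_1|\delta(\pm u_0)|\le LG^*/2$. Reflecting $u_0$ then gives

$$\frac{4u_0|\Delta_t|}L\le2G^*+(2u_1+4)\big(|\delta(u_0)|+|\delta(-u_0)|\big)\le(2+6L)G^*.$$

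At all four points, $|y|\le b$, $\tau\le3u_0$, $|\varepsilon_t|\le2\tau_t$ and $|\varepsilon_{t+1}|\le3\tau_{t+1}$. The conditional density there is therefore at least $c/(\tau_t\tau_{t+1})$. Consequently,

$$E_t(wG^2)\ge\frac{c\Delta_t^2}{R^2}\int_1^{b-1}\frac{u_0-1}{u_0^2}\,du_0\ge\frac{c\Delta_t^2\ln R}{R^2}.\qquad\square$$

### B.3. Upper bounds in Theorems 3.1 and 3.2

Fix $R$, $a$ and a residue, and let $\theta\in\Theta_{a,R}$ be $(a,R)$-close to the truth. For all real $z$, $\ln(1+[z])\ge z-2z^2$. By concavity of the logarithm and Lemma 3.2, for small $\eta$ the update (3.2) increases $\ln\pi(\theta)$ in $E_t$-expectation by at least

$$c\,\mathcal I(a,R)\,\pi\{\theta':|\Delta_t|>Ka\}.$$

If the interval in Step 1 misses $m(\boldsymbol X_{t-1})$, the median is farther than $Ka$ from $m_\theta(\boldsymbol X_{t-1})$. The last factor is then at least $1/2$. The total increase of $\ln\pi(\theta)$ is at most $\ln\#\Theta_{a,R}$. Summing over residues, the expected number $M(a,R)$ of misses satisfies

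$$M(a,R)\le C\,\frac{\ln\#\Theta_{a,R}}{\mathcal I(a,R)}.\tag{B.2}$$

The forecast error is always at most $Ca_{\max}$. It is at most $2(K+1)a$ if no interval of resolution at least $a$ misses. By (F2), the expected number of dates of level $R$ is at most $CN_R$, where $N_R=nR^{-\kappa}$. So the expected cumulative squared error $\mathcal L_R$ at level $R$ satisfies $\mathcal L_R\le CN_Ra_{\max}^2$ and, for every resolution $a$,

$$\mathcal L_R\le CN_Ra^2+C\sum_{a'\ge a}a'^2M(a',R).\tag{B.3}$$

*The case $\beta=0$.* Lemma 3.1, (B.2) and (B.3) give $\mathcal L_R\le CN_R(a^2+a^{-d/s}/J_R)$. For $R\le R_*$, take $a\asymp J_R^{-s/(2s+d)}$. For $R>R_*$, use $\mathcal L_R\le CN_R$. Summing gives $\sum_R\mathcal L_R\le Cn\rho_n$.

*The case $\beta>0$ and $q\ne2$.* Each resolution $a'>1$ adds at most $Ca'^2(R/a')^{d+\iota}$ to (B.3). There are three ranges of levels.

1. For $R\le R_*$, choose $a$ as before. If $d+\iota>2$, the added terms total at most $CR^{d+\iota}=CN_R/J_R$ and are absorbed. If $d=\iota=1$, their total over all these levels is at most $CR_*^2\ln R_*\le Cn^{2/\kappa}$.

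2. For $R_*<R\le n^{1/\kappa}$, take $a\asymp RN_R^{-1/(d+\iota)}$, which lies in $[1,R]$. If $d=\iota=1$, then $\mathcal L_R\le CR^2\ln(2N_R)$, and the sum is at most $Cn^{2/\kappa}$. Otherwise $\mathcal L_R\le CR^2N_R^{1-2/(d+\iota)}$. These bounds form a geometric sequence, whose ratio is one only if $\kappa(d+\iota-2)=2(d+\iota)$. The end terms have orders $nR_*^{-\kappa}\le Cn\rho_n$ and $n^{2/\kappa}$.

3. For $R>n^{1/\kappa}$, the bounds $\mathcal L_R\le CN_RR^2$ sum to at most $Cn^{2/\kappa}$, because $\kappa>2$.

This proves the stated upper bound. A ratio of one costs a factor $\ln n$. For $q=2$ and $\beta>0$, the same argument applies with $R^{-2}$ in place of $I(R)$, which changes $\rho_n$ by at most a power of $\ln n$. □

### B.4. Lower bound in Theorem 3.1

*A family of means.* Let $\boldsymbol\Phi$ select the first $d$ lags, and write $U_u=(x_u,\dots,x_{u-d+1})$. By (F2), there is a constant $K_2$ such that any $q+1$ consecutive observations lie in $[-K_2,K_2]$ with probability at least $3/4$.

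Let $\mathcal R=\{R_*\}$ if $\kappa<\kappa_*$, and $\mathcal R=\{R:K_2<R\le R_*^{1/2}\}$ otherwise. For $R\in\mathcal R$, let $h_R$ be the largest dyadic number not exceeding $J_R^{-1/(2s+d)}$. Divide $[R,2R]^d$ into $M_R=(R/h_R)^d$ cubes of side $h_R$. The *core* of a cube is the concentric cube of half the side.

Inside each cube $j$, place a rescaled copy of one smooth compactly supported bump. It has height $a_R=\lambda h_R^s$, attained throughout the core, and is multiplied by a sign $\xi_j$. For a small constant $\lambda$, every resulting sum $m_\xi$ belongs to $\mathcal M_0$. Let $P_\xi$ be the corresponding law. The calculation in Section 2 gives

$$\Sigma:=\sum_{R\in\mathcal R}R^{-\kappa}a_R^2\asymp\lambda^2\rho_n,\qquad \max_{\mathcal R}a_R^2\cdot\max_{\mathcal R}I(R)\le n^{-c}$$

for large $n$.

*An information bound.* Let $m,m'$ be two of these means, or zero, and put $\Delta_u=(m'-m)(\boldsymbol X_{u-1})$. Start both recursions from the same past and the same last $q$ residuals. Along any path, (F1) gives $|\sigma_u-\sigma'_u|\le C\sum_{j=1}^q|\Delta_{u-j}|$, where terms before the start are omitted. It also gives $\sigma_u\asymp\sigma'_u$.

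By (A1), the function $(\mu,\varsigma)\mapsto E\ln[\varphi(e_t)/\{\varsigma\varphi(\mu+\varsigma e_t)\}]$ attains its minimum, zero, at $(0,1)$. Its Hessian is bounded when $\varsigma\ge c$. The Kullback–Leibler divergence at date $u$ is therefore at most $C\sigma_u^{-2}\sum_{j=0}^q\Delta_{u-j}^2$.

If $U_{u-1}\in[R,2R]^d$, then $|\varepsilon_{u-1}|\ge R/2$. Hence $\sigma_{u+j}\ge cR$ for $0\le j<q$, and

$$\sigma_{u+q}^2\ge c\{1+R^2(e_u^2+\dots+e_{u+q-1}^2)\}.$$

Since $\varphi$ is bounded,

$$\sum_{j=0}^qE_u\sigma_{u+j}^{-2}\le CR^{-2}+C\int_0^1\frac{r^{q-1}\,dr}{1+R^2r^2}\le CI(R).$$

The chain rule now gives, over any finite stretch of dates following the start,

$$\mathrm{KL}(P_m\|P_{m'})\le C\sum_u\sum_{R\in\mathcal R}I(R)\,E_{P_m}\big[\Delta_u^2\mathbf 1\{U_{u-1}\in[R,2R]^d\}\big].\tag{B.4}$$

Let $\xi^j$ be $\xi$ with its $j$th sign reversed. Sum over the cubes of $[R,2R]^d$ and use (F2). For the laws up to date $n$,

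$$\sum_j\mathrm{KL}(P_\xi\|P_{\xi^j})\le CnR^{-\kappa}I(R)a_R^2\le C\lambda^2M_R.$$

Fix $\lambda$ small. By Pinsker's inequality, the total variation distance between $P_\xi$ and $P_{\xi^j}$, averaged over these cubes, is at most $1/4$.

*Reaching a core.* Fix $t\in(n/2,n]$. Put $\ell=\lceil\ln^2n\rceil$, $t_0=t-\ell$ and $\Omega=\{|x_u|\le K_2\text{ for }t_0-q\le u\le t_0\}$. Let $Q_\xi$ be the law with mean $m_\xi$ up to date $t_0$ and mean zero afterwards.

On $\Omega$, the last $q$ residuals equal the last $q$ observations. Under $Q_\xi$, the future therefore follows the residual recursion from a point of $[-K_2,K_2]^q$, with a kernel $Q$ that does not depend on $\xi$. Uniformly in that point, for $u\ge t_0$ and every cube $j\subset[R,2R]^d$,

$$Q(|x_u|\ge R)\le CR^{-\kappa},\qquad Q(U_{t-1}\in\operatorname{core}j)\ge cR^{-\kappa}/M_R.\tag{B.5}$$

To prove this, couple the recursion with a stationary copy as in (F4). With a fixed positive probability, independently of later innovations, all starting values of the copy exceed $K_2$ in modulus. The copy then dominates, which gives the first inequality.

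At date $t-d$, the two variances differ by more than one with probability at most $Ce^{-c\ell}=o(R_*^{-\kappa})$. By (F3), $Q(R\le\sigma_{t-d}\le2K_1R)\ge cR^{-\kappa}$. On this event, (F1) and (A1) show that the next $d$ observations have joint density at least $cR^{-d}$ on $[R,2R]^d$. This gives the second inequality.

*The risk.* For any forecast, define

$$\Lambda_\xi=\mathbf 1_\Omega\sum_{R\in\mathcal R}a_R^2\sum_{j\subset[R,2R]^d}\mathbf 1\{U_{t-1}\in\operatorname{core}j,\ \xi_j\hat x_t\le0\}.$$

Then $\Lambda_\xi\le\{\hat x_t-m_\xi(\boldsymbol X_{t-1})\}^2$ and $\Lambda_\xi\le\max_{\mathcal R}a_R^2$.

Pair $\xi$ with $\xi^j$. On each path, at least one of the two sign conditions holds. The common part of their laws up to $t_0$, restricted to $\Omega$, has mass at least $3/4$ minus their total variation distance. Averaging over $\xi$ and using (B.5) gives

$$\operatorname{ave}_\xi E_{Q_\xi}\Lambda_\xi\ge c\Sigma.$$

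It remains to pass from $Q_\xi$ to $P_\xi$. For probability measures $P,Q$ and bounded $\Lambda\ge0$,

$$E_Q\Lambda\le2E_P\Lambda+2\sup\Lambda\int(\sqrt{dQ}-\sqrt{dP})^2\le2E_P\Lambda+2\sup\Lambda\cdot\mathrm{KL}(Q\|P).$$

Apply this on $\Omega$, conditionally on the past at $t_0$. By (B.4) and (B.5), the divergence over the remaining dates before $t$ is at most $C\ell\,\Sigma\max_{\mathcal R}I(R)$. The last term is thus at most $C\ell n^{-c}\Sigma=o(\Sigma)$.

Hence $\operatorname{ave}_\xi E_{P_\xi}\Lambda_\xi\ge c\rho_n$ for large $n$. Summing over $t\in(n/2,n]$ completes the proof. □

### B.5. Lower bound in Theorem 3.2

Since $\mathcal M_0\subset\mathcal M_\beta$, only the term $n^{2/\kappa-1}$ needs proof. Take $R\asymp n^{1/\kappa}$, and let $N$ count the dates $1\le t<n$ with $2R\le\sigma_t\le K_1R$. By (F1), (F3) and (A3), $EN\asymp1$.

At such a date, couple with a stationary copy as in (F4). Markov's inequality gives

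$$P(\sigma_{t+j}\ge2R\mid\mathcal F_{t-1})\le C/n+Ce^{-cj}.$$

So $EN^2\le C$, and $P(N\ge1)\ge(EN)^2/EN^2\ge c_0>0$.

Choose a constant $K_3\ge1$ with $P(\max_{0\le u\le n}|\varepsilon_u|>K_3R)\le c_0/2$. Let $\nu$ be the first date counted by $N$. By (A1), the event

$$\{N\ge1,\quad|\varepsilon_u|\le K_3R\text{ for }0\le u<\nu,\quad2K_3R\le\varepsilon_\nu\le3K_3R\}$$

has probability at least $c$.

Let $\psi$ be a smooth bump supported in $(1,4)$ and equal to one on $[2,3]$. For small $\lambda$, the means $m_\pm(\boldsymbol X_{t-1})=\pm\lambda R\,\psi(x_{t-1}/(K_3R))$ belong to $\mathcal M_\beta$. On the event above, they generate the same observations through date $\nu$. Any forecast for date $\nu+1$ then errs by at least $\lambda R$ under one of them. Therefore $n\mathcal E_n^*(\beta)\ge cR^2\ge cn^{2/\kappa}$. □

### B.6. Proof of Theorem 3.3

When $m=0$, the series is Gaussian ARCH(1). It satisfies (A1) and (A2) for a large constant $L$, and (A3) by the Kesten–Goldie theorem applied to its squares. Thus (B.5) holds.

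For every $m\in\mathcal M_0$ and every $t$,

$$|x_t|\le\sqrt\gamma\,|e_t|\,|x_{t-1}|+1+\sqrt\omega\,|e_t|.$$

Iterating shows that $|x_t|$ is dominated by the stationary solution of the corresponding equality. The Kesten–Goldie theorem then gives (F2).

The conditional variance, as a function of the observed past, no longer depends on $m$. The divergence at date $u$ is therefore $\Delta_u^2/(2\sigma_u^2)$, so (B.4) holds with $R^{-2}$ in place of $I(R)$.

The argument of B.4 uses the dynamics only through (F2), (B.4) and (B.5). Apply it with this replacement and with $\mathcal R=\{R_*\}$, where now $R_*\asymp n^{1/(\kappa+d+2)}$. It gives $\mathcal E_n^*(\beta)\ge\mathcal E_n^*(0)\ge cR_*^{-\kappa}$. □
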